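# A Short Proof that Robust Geometric Programming is co-NP hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust geometric program asks for a solution that satisfies posynomial constraints for every parameter in an uncertainty set. Chassein and Goerigk proved that this problem is co-NP hard in posynomial form with polyhedral uncertainty, even for one posynomial constraint with certain coefficients. Their proof relies on an error estimate and a rounding argument. We give a proof that needs neither: the worst case of a suitable posynomial over the unit cube is an affine function of the maximum cut size of a graph. The proof also shows that the problem is co-NP hard in the strong sense, already when the uncertainty set is the unit cube.

**Keywords** Robust optimization; Geometric programming; Maximum cut; co-NP hardness

## 1 Introduction

Geometric programs are widely used in engineering design because a logarithmic change of variables makes them convex. Their data, however, is often known only approximately. Hsiung, Kim, and Boyd [5] therefore studied a robust version, in which the constraints must hold for all parameters from a given uncertainty set. They gave an approximation method and left open whether an exact tractable reformulation exists. Further approximations are due to Saab, Burnell, and Hoburg [8].

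Chassein and Goerigk [2] showed that the problem is co-NP hard in posynomial form with polyhedral uncertainty. Theirs is the only earlier proof we know of. It encodes a partition instance in the uncertainty set by intersecting a cube with a hyperplane. This intersection can have fractional vertices. The proof must therefore choose a tolerance, show that every scenario within this tolerance of a target value is almost integral, round that scenario, and bound the rounding error.

In this note we encode the combinatorial problem in the exponents and leave the cube intact. Some worst-case scenario is then integral, and all four steps disappear. It only remains to evaluate $2^t+2^{-t}$ at $t=0$ and $t=\pm1$.

Both ingredients have been used before. Fixing the variable at $x=2$ and working with $2^t+2^{-t}$ are ideas from [2]. Writing maximum cut as a convex maximization problem over a cube is standard. See, for example, Hendrickx and Olshevsky [4] on matrix norms, Ahmadi and Hall [1] on interval matrices, and Kasperski and Zieliński [7] on minmax regret. Our contribution is the observation that the two combine into an exact reduction.

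## 2 Robust Geometric Programming

We use the model of [2, 5]. Let $\mathcal U=\{u\in\mathbb R^L \mid Du\le d\}$ be a polyhedral uncertainty set, and let the matrices $A_i(u)$ and vectors $b_i(u)$ be affine in $u$. The *convex form* of the problem is

$$\begin{array}{lll}
\text{minimize} & c^Ty & \\
\text{subject to} & \sup\limits_{u\in\mathcal U}\operatorname{lse}\big(A_i(u)y+b_i(u)\big)\le 0 & i=1,\dots,m\\
& Hy+h=0, &
\end{array}$$

where $y\in\mathbb R^n$ and $\operatorname{lse}(z)=\log\sum_t e^{z_t}$. Substituting $x_l=e^{y_l}$ and exponentiating yields the *posynomial form*

$$\begin{array}{lll}
\text{minimize} & f_0(x) & \\
\text{subject to} & \sup\limits_{u\in\mathcal U} f_i(u,x)\le 1 & i=1,\dots,m\\
& q_j(x)=1 & j=1,\dots,p
\end{array}$$

in positive variables $x_1,\dots,x_n$. Here $f_0$ and the $q_j$ are monomials, that is, functions $\beta\prod_l x_l^{\alpha_l}$ with $\beta>0$, and

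$$f_i(u,x)=\sum_t e^{b_i(u)_t}\prod_{l=1}^n x_l^{A_i(u)_{tl}}.$$

A coefficient $e^{b_i(u)_t}$ is *certain* if it does not depend on $u$. As in [2], our instances in posynomial form have certain coefficients, which are given in the input as positive rational numbers. The exponent data and the description of $\mathcal U$ are rational as well.

## 3 Complexity Result

We consider the decision problem of [2].

**Definition 3.1.** (*Dec-RGP-pos*)
The input is a robust geometric program in posynomial form with polyhedral uncertainty, together with a rational number $k$. Is there a feasible $x$ with $f_0(x)\le k$?

Let $G=(V,E)$ be a simple graph. A set $S\subseteq V$ *cuts* an edge if it contains exactly one of its endpoints. We write $\operatorname{mc}(G)$ for the largest number of edges cut by any $S\subseteq V$.

**Definition 3.2.** (*co-MAXCUT*)
The input is a simple graph $G=(V,E)$ and an integer $K$ with $0\le K<|E|$. Is $\operatorname{mc}(G)\le K$?

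Garey, Johnson, and Stockmeyer [3] proved that it is NP-complete to decide whether $\operatorname{mc}(G)$ is at least a given positive integer. Hence (*co-MAXCUT*) is co-NP complete; the condition $K<|E|$ excludes only trivial instances.

The following statement includes Theorem 3.3 and Remark 3.4 of [2].

**Theorem 3.3.** *(Dec-RGP-pos) is co-NP hard. This remains true for instances with one variable, one monomial equation, one posynomial constraint with certain coefficients, and a unit cube as uncertainty set.*

*Proof.* For an instance $(G,K)$ of (*co-MAXCUT*), let $\mathcal U=[0,1]^V$ and $k=2$, and consider the program

$$\begin{array}{ll}
\text{minimize} & x\\[2pt]
\text{subject to} & \displaystyle\sup_{u\in\mathcal U}\ \frac{2}{4|E|+K}\sum_{\{v,w\}\in E}\left(x^{u_v-u_w}+x^{u_w-u_v}\right)\le 1\\[2pt]
& x/2=1.
\end{array}$$

It has the stated form and can be written down in polynomial time. The equation forces $x=2$, so this is a yes-instance if and only if

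$$g(u):=\sum_{\{v,w\}\in E}2\left(2^{u_v-u_w}+2^{u_w-u_v}\right)\le 4|E|+K\qquad\text{for all }u\in\mathcal U.$$

The function $g$ is convex, being a positive combination of exponentials of linear functions. Every point of $\mathcal U$ is a convex combination of points of $\{0,1\}^V$, so $g$ attains its maximum over $\mathcal U$ at the indicator vector of some set $S\subseteq V$. At the indicator vector of any set $S$, an edge contributes $2(2+\frac12)=5$ if $S$ cuts it, and $2(1+1)=4$ otherwise. Therefore

$$\max_{u\in\mathcal U}g(u)=4|E|+\operatorname{mc}(G),$$

and the program is a yes-instance if and only if $\operatorname{mc}(G)\le K$. □

We close with three remarks, none of which is needed for the theorem. The first does not follow from the reduction in [2], because partition is only weakly NP-hard.

**Remark 3.4.** All numerators and denominators in the constructed instance have absolute value at most $5|E|$. Hence the hardness in Theorem 3.3 holds in the strong sense, that is, even if all numbers are written in unary.

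Second, the brevity of the proof does not depend on starting from maximum cut. With the weights from Karp's reduction of partition to weighted maximum cut [6], the same argument applies directly to the problem used in [2].

**Remark 3.5.** Let $a_1,\dots,a_N$ be positive integers with sum $T$, where $N\ge2$. In the program above, take the complete graph on $\{1,\dots,N\}$, multiply the summand of edge $\{v,w\}$ by $a_va_w$, replace $|E|$ by $W=\sum_{v<w}a_va_w$, and set $K=(T^2-1)/4$. At the indicator vector of a set $S$ with $s=\sum_{v\in S}a_v$, the function $g$ now equals

$$4W+s(T-s)=4W+\frac{T^2-(2s-T)^2}{4}.$$

This is at most $4W+K$ exactly when the integer $2s-T$ is nonzero. So the program is a yes-instance if and only if the numbers cannot be split into two parts of equal sum.

Finally, as pointed out in [2], rational data in posynomial form generally becomes irrational in convex form. For our instances a coarse rational approximation suffices.

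**Remark 3.6.** *Deciding feasibility of the convex form with rational data is also co-NP hard, even when the uncertainty set is a unit cube.* To see this, let $(G,K)$ be an instance of (*co-MAXCUT*), and put $M=|E|$ and $\gamma=e+e^{-1}-2>1$. Impose $y=1$ and

$$\sup_{u\in[0,1]^V}\ \log\sum_{\{v,w\}\in E}\left(e^{(u_v-u_w)y-r}+e^{(u_w-u_v)y-r}\right)\le 0.$$

By the argument in the proof of Theorem 3.3, this constraint holds if and only if $\log(2M+\gamma\operatorname{mc}(G))\le r$. It is thus equivalent to $\operatorname{mc}(G)\le K$ whenever

$$\log(2M+\gamma K)\le r<\log(2M+\gamma(K+1)).$$

By the mean value theorem and $K+1\le M$, this interval has length at least $\gamma/(2M+\gamma M)>1/(3M)$. Any rational $r$ within $1/(6M)$ of its midpoint will therefore do. Such an $r$ can be computed in polynomial time from the standard series for the exponential and the logarithm.
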